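\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tn}{\wh{\theta}_n}

\begin{document}

\title[Exact residuals for autoregressive processes]{Exact residuals and an exact h-test for Gaussian autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Gaussian regression with fixed regressors, one can compute residuals that are exactly independent and identically distributed. We obtain such residuals in the presence of lagged dependent variables. For a Gaussian autoregression of any order with arbitrary deterministic regressors, and for $n$ above an explicit threshold, a randomized algorithm turns $n$ observations into $n$ independent standard normal variables, independent of the least squares estimator, whatever the parameters. If the process is stable, their Euclidean distance to the standardized noise is bounded in probability, which is the best possible order. If this bound is allowed to grow, however slowly, then every polynomial diagnostic orthogonal to the nuisance scores is asymptotically the same on the residuals as on the noise. We also give a nonrandomized test for serial correlation of any order, in closed form, whose null distribution under Gaussian noise is exactly chi-square for stable, unit and explosive roots. For a stable process with nonzero last coefficient, whose regressors are at most a polynomial trend and seasonal dummies, it is asymptotically equivalent under the null to the \textit{h-test} of Durbin and to the Breusch-Godfrey test, for any i.i.d.\ noise with four moments.
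\end{abstract}

\maketitle

\section{INTRODUCTION}

The work of Durbin and Watson \cite{DW} belongs to small-sample theory. When the regressors are fixed and the noise is Gaussian, the law of their statistic involves no unknown parameter. In that setting, Theil \cite{Theil} and later Brown, Durbin and Evans \cite{BDE} even built residuals that are exactly independent, and Durbin \cite{Durbin61} showed how to remove nuisance parameters by a random substitution. None of these constructions remains exact when lagged dependent variables appear among the regressors. The usual substitutes, namely the \textit{h-test} of Durbin \cite{Durbin70} and the test of Breusch \cite{Breusch} and Godfrey \cite{Godfrey}, are asymptotic. Pro\"ia \cite{Proia13}, extending \cite{BP}, gave the limit theory of the Durbin-Watson statistic for a stable autoregression of order $p$, and showed that the variance correction of Durbin reduces to the square of the last coefficient. He also reported that the resulting test retains a true null hypothesis in only 84\% of simulated samples of size 30. The theory has been extended to serial correlation of any order \cite{Proia18}, and Nielsen \cite{Nielsen} covers arbitrary roots, but these results are again asymptotic.

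\medskip

The exact results that we know of are more limited. Ogawara \cite{Ogawara} noticed that an autoregression becomes an ordinary regression if all observations except every $(p+1)$-th one are held fixed, and Hannan \cite{Hannan} studied the resulting tests. They leave unused the information carried by the values held fixed. Kiviet and Dufour \cite{KD} obtain exact tests of hypotheses that specify all the lag coefficients, and conservative tests of other restrictions. Finally, one can condition on a sufficient statistic, by simulation \cite{BC}, \cite{BJ} or through conditional distribution functions \cite{OQ}. These general devices are exact in principle, but they do not come with an approximation of the noise.

\medskip

Our aim is to recover both exact residuals and an exact test, without any first-order loss. We consider the model given, for $1\leq t\leq n$, by
\begin{equation}\label{Mod}
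\left\{
\begin{array}{ccl}
X_t&=&\theta_1X_{t-1}+\dots+\theta_pX_{t-p}+\beta'w_t+\veps_t\\[1ex]
\veps_t&=&\rho_1\veps_{t-1}+\dots+\rho_q\veps_{t-q}+\sigma\xi_t
\end{array}\right.
\end{equation}
where $p\geq1$, $q\geq0$, the regressors $w_t\in\dR^k$ are deterministic, and $\theta$, $\beta$, $\rho$ and $\sigma>0$ are unknown. Except in Theorem \ref{ThmEquiv}, the $\xi_t$ are independent $\cN(0,1)$ variables.

\medskip

When $\rho=0$, we construct from the data and from auxiliary random numbers a vector $E\in\dR^n$ such that
\begin{equation}\label{Main}
E\sim\cN(0,I_n)\qquad\text{and}\qquad\sum_{t=1}^n(E_t-\xi_t)^2=O_P(1).
\end{equation}
The first property is exact and holds for every $\theta\in\dR^p$. The second holds for every stable $\theta$, and the sum in it is not divided by $n$. No assumption is made on the regressors. Pure noise has the first property and the standardized least squares residuals have the second, so the point is to get both at once. Any residual test applied to $E$ has exactly the null law that it has for an independent sample.

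\medskip

For the hypothesis $\cH_0:\,\rho=0$, we also construct, without randomization, a statistic $Z$ such that
\begin{equation}
Z\sim\cN(0,I_q)\quad\text{under $\cH_0$, for every $\theta\in\dR^p$.}
\end{equation}
In the stable model of \cite{Proia13} with $\theta_p\neq0$, it agrees under $\cH_0$ with the statistic of Durbin, up to its sign and a term $o_P(1)$.

\medskip

Both constructions start from the idea of Ogawara, with long stretches of free values in place of isolated ones. These stretches form a panel that follows an ante-dependence model in the sense of Gabriel \cite{Gabriel}, and $Z$ is a sum of the exact statistics of that model. To obtain $E$, we run a Gibbs sampler that preserves the sufficient statistic, we record the randomness that it removes from the data, and we feed the records in reverse order to the Gibbs sampler of the fitted model. The analysis uses the known description of Gaussian Gibbs samplers as products of projections \cite{Amit}.

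\medskip

Section 2 describes the decomposition of a path into blocks. The residuals are studied in Section 3 and the test in Section 4. Section 5 lists what remains open. Appendix A contains the linear algebra, and Appendices B and C contain the proofs for Sections 3 and 4.

\begin{rem}
We set $m=p+q$. The initial values $X_{1-m},\dots,X_0$ and the regressors $w_{1-m},\dots,w_n$ are given, and the first line of \eqref{Mod} defines $\veps_t$ for $1-q\leq t\leq0$. Initial values and regressors that are random but independent of $\xi$ are covered by conditioning. We write
$$\cA(z)=1-\sum_{i=1}^p\theta_iz^i\qquad\text{and}\qquad\cC(z)=\cA(z)\Big(1-\sum_{i=1}^q\rho_iz^i\Big)=\sum_{i=0}^mc_iz^i,$$
with $c_i=0$ for other indices. We call $\theta$ stable if $\cA$ has no zero in the closed unit disc. The integers $p$, $q$ and $k$ are fixed.
\end{rem}

\begin{rem}
A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ is the operator norm. The canonical basis is $(e_j)$, and $\Phi$ is the standard normal distribution function. A random vector or matrix is standard Gaussian if its entries are independent $\cN(0,1)$ variables.
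\end{rem}

\section{ON THE BLOCK DECOMPOSITION}

A \emph{grid} is given by a block length $b>m$ and an offset $o\geq0$. Let
$$\ell=b-m,\qquad N=\lfloor(n-o)/b\rfloor,\qquad t_i=o+(i-1)b\quad(1\leq i\leq N).$$
The $i$-th block consists of the times $t_i+1,\dots,t_i+b$. The first $\ell$ times of each block are \emph{free}, and all other times are \emph{frozen}. We stack the blocks as rows, and we read the data by columns,
$$x_j=(X_{t_1+j},\dots,X_{t_N+j})',\qquad 1-m\leq j\leq b.$$
The columns $x_1,\dots,x_\ell$ are free. The other $2m$ columns are frozen, and we call them the \emph{anchors}. In the same way, the regressors give $k(b+m)$ columns. They span a deterministic space $\cD\subset\dR^N$ of dimension $\kappa\leq k(b+m)$. Denote by $W$ the matrix made of these columns and of the anchors. The grid is \emph{admissible} if $N>3m+\kappa$.

\medskip

Let $A_b$ be the $b\times\ell$ matrix with entries $c_{t-j}$, which has full column rank. Orthonormalizing its columns from the last to the first, we get
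\begin{equation}\label{QL}
A_b=U_bL_b
\end{equation}
where $U_b$ has orthonormal columns $u_1,\dots,u_\ell$ and $L_b=(L_{j,i})$ is lower triangular with a positive diagonal. Finally, let $\Xi$ be the $N\times b$ matrix with entries $\xi_{t_i+j}$, and let $\zeta=\Xi\,U_b$, with columns $\zeta_1,\dots,\zeta_\ell$.

\begin{lem}\label{LemBlock}
For all values of the parameters, $\zeta$ is standard Gaussian and independent of the frozen values, and there is a deterministic matrix $\Lambda$ such that
\begin{equation}\label{Panel}
(x_1\ \cdots\ x_\ell)\,L_b'=W\Lambda+\sigma\zeta.
\end{equation}
Moreover, $L_{j,i}=0$ whenever $j-i>\deg\cC$.
\end{lem}

\begin{proof}
See Appendix A.
\end{proof}

Let $\cF_j$ be generated by the frozen values and by $x_1,\dots,x_j$. By the lemma, conditionally on $\cF_{j-1}$, the column $x_j$ follows an ordinary Gaussian linear model. Its regressors are $W$ and the $\deg\cC$ preceding columns, and its noise is $\sigma\zeta_j/L_{j,j}$. For $p=1$, $q=k=0$ and $b=2$, this is the regression of Ogawara: at a free time, $X_t$ has conditional mean $\theta(X_{t-1}+X_{t+1})/(1+\theta^2)$ and conditional variance $\sigma^2/(1+\theta^2)$.

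\section{ON THE EXACT RESIDUALS}

In this section $q=0$, so that $m=p$ and $\cC=\cA$. Let $S$ be the Gram matrix of $(X_t,X_{t-1},\dots,X_{t-p},w_t')$ over $1\leq t\leq n$. It is a sufficient statistic. The least squares estimator $\tn$ is a function of $S$. Here and below, a least squares solution that is not unique is taken of minimal norm.

\medskip

We first describe one \emph{step} on an admissible grid. For $1\leq j\leq\ell$, let $W_j=(x_{j-1}\ \cdots\ x_{j-p}\ \,W)$, and let $P_j$ be the orthogonal projection on its column space. The regression of $x_j$ on $W_j$ gives
$$x_j=W_j\phi_j+s_jv_j$$
where $s_j$ is the norm of the residual and $v_j$ is its direction. Draw independent standard Gaussian vectors $\gamma_j$ and $\gamma_j^*$ in $\dR^N$. The \emph{record} of the step is the $N\times\ell$ matrix $\omega$ with columns
\begin{equation}\label{Record}
\omega_j=P_j\gamma_j+\|(I-P_j)\gamma_j\|\,v_j.
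\end{equation}
The step also returns a new path $X^*$. It has the same frozen values as $X$, and its free columns are given successively by
\begin{equation}\label{NewPath}
x_j^*=W_j^*\phi_j+s_j\,\frac{(I-P_j^*)\gamma_j^*}{\|(I-P_j^*)\gamma_j^*\|}
\end{equation}
where $W_j^*$ and $P_j^*$ are computed from $X^*$. No parameter enters these formulas.

\medskip

Now choose two integers $b>p$ and $K\geq1$. Grid number 1 has block length $b$ and offset $0$. For $2\leq s\leq K$, grid number $s$ has block length $p+1$ and offset $s\bmod(p+1)$. The algorithm makes two passes.

\medskip

\noindent\emph{Forward pass.} Set $X^{(0)}=X$. For $s=1,\dots,K$, apply one step on grid $s$ to $X^{(s-1)}$. Call the record $\omega^{(s)}$ and the new path $X^{(s)}$.

\medskip

\noindent\emph{Backward pass.} If $U$ is the orthonormal factor \eqref{QL} of grid $s$, let $\bU_s$ be the isometry that sends a matrix $\omega$ to the vector of $\dR^n$ whose blocks are the rows of $\omega U'$, with zeros outside the blocks. Let $\Pi_s$ be the orthogonal projection on its range. A hat means that $\theta$ is replaced by $\tn$. Draw an independent standard Gaussian vector $E^{(K)}\in\dR^n$ and, for $s=K,\dots,1$, set
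\begin{equation}\label{Back}
E^{(s-1)}=(I-\wh\Pi_s)E^{(s)}+\wh\bU_s\,\omega^{(s)}.
\end{equation}
The \emph{exact residuals} are the coordinates of $E=E^{(0)}$.

\begin{thm}\label{ThmExact}
Assume that the grids are admissible. Then, for all $\theta\in\dR^p$, all $\beta$ and $\sigma$, and all initial values and regressors, $E$ has the $\cN(0,I_n)$ distribution and is independent of $S$.
\end{thm}

\begin{rem}
For $b=p+1$, the grids are admissible as soon as
$$n\geq(p+1)\big(3p+k(2p+1)+2\big).$$
For fixed $b$, each step consists of a bounded number of least squares fits of bounded dimension.
\end{rem}

\noindent The next result shows that $E$ reproduces the noise of the observed path.

\begin{thm}\label{ThmClose}
Assume that $\theta$ is stable, that $K/\log n\to\infty$ and that $b=O(n^{1/5})$. Then
\begin{equation}\label{Close}
\|E-\xi\|^2=O_P\big(b(1+\kappa)\big)
\end{equation}
where $\kappa\leq k(b+p)$ refers to the first grid. In particular, $\|E-\xi\|^2=O_P(1)$ if $b$ is fixed. These bounds are uniform in $\beta$, $\sigma$, the initial values and the regressors, and in $\theta$ over compact sets of stable values.
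\end{thm}

\begin{rem}
No procedure, exact or not, achieves $\|E-\xi\|=o_P(1)$ with this uniformity. Indeed, the scales $\sigma$ and $\sigma(1+n^{-1/2})$ give mutually contiguous laws, while the distance between the two values of $\xi$ that they assign to the same path tends to $1$.
\end{rem}

An error of bounded norm may still change the limit of a test statistic. We now show that this does not happen if $b$ tends to infinity, however slowly. For a sequence $a=(a_i)_{i\geq0}$ and $z\in\dR^n$, let $(a*z)_t=\sum_{i=0}^{t-1}a_iz_{t-i}$. A \emph{polynomial diagnostic} is a function
$$F_n(z)=\sum_{t=1}^nf\big((a^{1}*z)_t,\dots,(a^{d}*z)_t\big)$$
where $f$ is a fixed polynomial and $a^1,\dots,a^d$ are fixed sequences with geometric decay. Write $1/\cA(z)=\sum_{i\geq0}\psi_iz^i$. We say that $F_n$ is \emph{orthogonal to the nuisance scores} if $F_n(\xi)$ has covariance $o(n)$ with each of
\begin{equation}\label{Scores}
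\sum_{t=1}^n\xi_t,\qquad\sum_{t=1}^n\xi_t^2,\qquad\sum_{t=i+1}^n\xi_t\,(\psi*\xi)_{t-i}\quad(1\leq i\leq p).
\end{equation}

\begin{thm}\label{ThmDiag}
Under the assumptions of Theorem \ref{ThmClose}, suppose that $b\to\infty$. Then every polynomial diagnostic orthogonal to the nuisance scores satisfies
\begin{equation}
F_n(E)-F_n(\xi)=o_P(\sqrt n).
\end{equation}
\end{thm}

A test based on $F_n(E)$ can thus be calibrated exactly, and against contiguous alternatives it has the limiting power that it would have if the null parameters were known. The theorem covers the skewness and kurtosis statistics, with summands $z_t^3-3z_t$ and $z_t^4-6z_t^2+3$, and the ARCH statistic, with summand $(z_t^2-1)(z_{t-1}^2-1)$. Some orthogonality condition is unavoidable, since $E$ is independent of $S$.

\begin{rem}
The Durbin-Watson ratio of $E$ has exactly the law that it has for an independent sample, but its numerator is not orthogonal to the nuisance scores. The orthogonal version is $\sum_tz_t(a*z)_t$, where $a$ has generating function $z^{p+1}\cA(1/z)/\cA(z)$. Since $\tn$ is consistent and independent of $E$, using it to compute $a$ changes this sum by $o_P(\sqrt n)$ only. Given $\tn$, one then has a known quadratic form in independent normal variables, as in the classical theory.
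\end{rem}

\begin{proof}
Theorems \ref{ThmExact} to \ref{ThmDiag} are proved in Appendix B.
\end{proof}

\section{ON THE H-TEST OF DURBIN}

For serial correlation, one grid is enough and no randomization is needed. Let $q\geq1$, take an admissible grid with $b>2m$ and offset $0$, and set $\nu=N-\operatorname{rank}(W)$. For $p<h\leq m$ and $h<j\leq\ell$, regress $x_j$ on $x_{j-1},\dots,x_{j-h}$ and $W$. Let $T_{j,h}$ be the usual Student statistic of the coefficient of $x_{j-h}$. Denote by $\tau_d$ the increasing function that carries the Student law with $d$ degrees of freedom to $\cN(0,1)$. We define $Z=(Z_{p+1},\dots,Z_m)'$ by
\begin{equation}\label{DefZ}
Z_h=\frac1{\sqrt{\ell-h}}\sum_{j=h+1}^{\ell}\tau_{\nu-h}(T_{j,h}).
\end{equation}

\begin{thm}\label{ThmZ}
Under $\cH_0$, for all $\theta\in\dR^p$, all $\beta$ and $\sigma$, and all initial values and regressors, $Z$ has the $\cN(0,I_q)$ distribution.
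\end{thm}

The test that rejects $\cH_0$ when $\|Z\|^2$ exceeds the $(1-\alpha)$-quantile of $\chi^2_q$ therefore has null rejection probability exactly $\alpha$. We compare it with the Breusch-Godfrey statistic $BG_n$ of order $q$ and, when $q=1$, with the statistic of Durbin
$$H_n=\wh\rho_n\sqrt{\frac{n}{1-n\wh{\mathbb V}_n}}.$$
Here $\wh\rho_n$ is the first autocorrelation of the least squares residuals, and $\wh{\mathbb V}_n$ is the usual estimate of the variance of the first coordinate of $\tn$. The comparison does not require normality.

\begin{thm}\label{ThmEquiv}
Let $(\xi_t)$ be i.i.d.\ with mean $0$, variance $1$ and a finite fourth moment. Assume that $\theta$ is stable with $\theta_p\neq0$, that the initial values are fixed, and that the regressors, if any, are the powers $1,t,\dots,t^r$, a full set of seasonal dummies, or both. Let $b\to\infty$ with $b=o(\sqrt n)$. Then, under $\cH_0$,
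\begin{equation}
\|Z\|^2=BG_n+o_P(1).
\end{equation}
If $q=1$, we also have $Z=-\operatorname{sign}(\theta_p)H_n+o_P(1)$.
\end{thm}

We return to Gaussian noise. For $q=1$, the power can be described over the whole parameter space. Write $\cC(z)=\prod_{i=1}^m(1-\lambda_iz)$ and $M=\prod_{i=1}^m\max(1,|\lambda_i|)$, so that $M=1$ unless a root is explosive.

\begin{thm}\label{ThmPower}
Let $q=1$ and $z\in\dR$. For every admissible grid with $b>2m$ and all values of the parameters, $\dP(Z\leq z)-\Phi(z)$ has the same sign as $\theta_p\rho$. In addition, if $b\to\infty$ with $b=o(\sqrt n)$, then
\begin{equation}\label{Power}
\lim_{n\to\infty}\ \sup\ \left|\dP(Z\leq z)-\Phi\Big(z+\frac{\sqrt n\,\theta_p\rho}{M^2}\Big)\right|=0
\end{equation}
where the supremum is over all $\theta\in\dR^p$, $\rho\in\dR$, $\beta$, $\sigma$, initial values and regressors.
\end{thm}

\begin{rem}
The one-sided tests of the sign of $\theta_p\rho$ are thus strictly unbiased in finite samples, and the two-sided test is consistent whenever $\theta_p\rho\neq0$. With general regressors or explosive roots, we do not claim that \eqref{Power} is the best attainable power.
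\end{rem}

\begin{proof}
Theorems \ref{ThmZ} to \ref{ThmPower} are proved in Appendix C.
\end{proof}

Let us compare with \cite{Proia13}. There, $\wh\rho_n$ converges to $\theta_p^2\rho+O(\rho^2)$, and its asymptotic variance under $\cH_0$ is $\theta_p^2/n$. This corresponds to the noncentrality $n\theta_p^2\rho^2$, which is the one in \eqref{Power} for stable roots and unit roots alike.

\section{CONCLUSION}

Lagged dependent variables are compatible with exact residual analysis in a Gaussian regression. Exactness holds for all roots, and in the stable case it costs nothing to first order for the diagnostics of Theorems \ref{ThmDiag} and \ref{ThmEquiv}. Three questions remain. First, the bound \eqref{Close} is proved for stable processes only, and the contraction on which it rests degenerates at a unit root. Second, we have not described $E$ under fixed alternatives. Third, the statistic $Z$ sets aside a fraction of order $1/b+(1+\kappa)/N$ of the degrees of freedom. This is substantial for short series, and we have not studied the best choice of $b$.

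\appendix

\section{LINEAR ALGEBRA}

\subsection{Proof of Lemma \ref{LemBlock}}
By \eqref{Mod}, $\sigma\xi_t-\sum_ic_iX_{t-i}$ is a linear function of $w_t,\dots,w_{t-q}$. Hence the free value at position $j$ of a block enters $\xi$ only at positions $j,\dots,j+m$ of the same block. It follows that the $\xi_t$ outside the blocks are functions of the frozen values, and that
$$\sigma\,\Xi=(x_1\ \cdots\ x_\ell)A_b'+W\Lambda_0$$
for a deterministic $\Lambda_0$. Multiplying on the right by $U_b$ gives \eqref{Panel}. Multiplying by $I-U_bU_b'$ shows that $\Xi(I-U_bU_b')$ is a function of the frozen values. The density of the path, which is proportional to $\exp(-\|\xi\|^2/2)$, is therefore a function of the frozen values times $\exp(-\|\zeta\|^2/2)$. As $\zeta$ is an invertible affine function of the free values, its conditional law is standard Gaussian. Finally, $L_{j,i}=u_j'A_be_i$. The coordinates of $u_j$ vanish before index $j$, and those of $A_be_i$ vanish after index $i+\deg\cC$. \qed

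\subsection{Two estimates}
Here $q=0$ and $\theta$ lies in a compact set of stable values. From now on, $C$, $c>0$ and $\lambda\in(0,1)$ are constants that do not depend on $n$, $b$ or the indices involved, and that may change from line to line.

\begin{lem}\label{LemU}
For all $b>p$ and $j\leq\ell$, we have $\|u_j-e_j\|\leq C\lambda^{\ell-j}$. Moreover, if $\|\vartheta-\theta\|\leq c$, then
$$\|U_b(\vartheta)-U_b(\theta)\|\leq C\|\vartheta-\theta\|.$$
\end{lem}

\begin{proof}
Let $H_j$ be the span of the columns $j,\dots,\ell$ of $A_b$, and let $y_j$ be the projection of $e_j$ on $H_j$. It is orthogonal to $H_{j+1}$, because $e_j$ is, and $y_j'A_be_j=1$. Hence $u_j=y_j/\|y_j\|$ and $\|y_j\|\geq(1+\|\theta\|^2)^{-1/2}$.

Set $\psi_i=0$ for $i<0$, and let $\Psi$ be the $b\times p$ matrix with entries $\Psi_{t,i}=\psi_{\ell+i-t}$ for $t\geq j$ and $0$ for $t<j$. Since $\psi$ is the convolution inverse of $(c_i)$, the columns of $\Psi$ are orthogonal to $H_j$. The last $p$ rows of $\Psi$ form a triangular matrix with unit diagonal. Thus the columns of $\Psi$ span the orthogonal complement of $H_j$ in the span of $e_j,\dots,e_b$, and $\det(\Psi'\Psi)\geq1$. Therefore
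$$e_j-y_j=\Psi(\Psi'\Psi)^{-1}\Psi'e_j.$$
By the Cauchy estimates, $\psi_i$ and its gradient in $\theta$ are $O(\lambda^i)$ on a neighborhood of the compact set. So $\Psi$, $(\Psi'\Psi)^{-1}$ and their derivatives are bounded, while $\Psi'e_j$ and its derivatives are $O(\lambda^{\ell-j})$. The same bound follows for $u_j-e_j$ and its derivatives. Summing over $j$ gives the second claim.
\end{proof}

\begin{lem}\label{LemContr}
Let $Q_0,\dots,Q_p$ be the projections $\Pi$ of the $p+1$ grids with block length $p+1$ and offsets $0,\dots,p$, taken in any order. Then every $y$ in the range of the $n\times(n-p)$ matrix $A_n$ satisfies
$$\|(I-Q_p)\cdots(I-Q_0)y\|\leq\lambda\|y\|.$$
\end{lem}

\begin{proof}
Each $Q_r$ projects on the span of some columns of $A_n$ with disjoint supports, and each column belongs to exactly one grid. By the Parseval identity, the singular values of $A_n$ are at least $\min_{|z|=1}|\cA(z)|$. Hence
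$$\sum_{r=0}^p\|Q_ry\|^2=\frac{\|A_n'y\|^2}{1+\|\theta\|^2}\geq c\|y\|^2.$$
Let $y_{-1}=y$ and $y_r=(I-Q_r)y_{r-1}$. Then $\Delta=\|y\|^2-\|y_p\|^2$ equals $\sum_r\|y_r-y_{r-1}\|^2$. Since $Q_ry_r=0$, we have $\|Q_ry\|^2\leq\|y-y_r\|^2\leq(p+1)\Delta$. This gives $\Delta\geq c(p+1)^{-2}\|y\|^2$.
\end{proof}

\section{PROOFS OF THE RESULTS ON THE RESIDUALS}

\subsection{Preliminary lemmas}

\begin{lem}\label{LemStep}
Consider one step on an admissible grid, for any value of the parameters. The path $X^*$ has the same law as $X$ and the same statistic $S$. The record $\omega$ is standard Gaussian and independent of $X^*$. In addition, $\omega_j-\zeta_j=a_j+d_j$, where $a_j\in\cD$, the vector $d_j$ lies in the column space of $(x_j\ W_j)$, and
\begin{equation}\label{StepErr}
\dE\|a_j\|^2=2\kappa,\qquad\dE\|d_j\|^2\leq6p+2.
\end{equation}
\end{lem}

\begin{proof}
Let $G_j=W_j'W_j$, whose rank is at most $3p+\kappa<N$. By Lemma \ref{LemBlock} and the theory of the Gaussian linear model, conditionally on $\cF_{j-1}$, the vector $v_j$ is uniform on the unit sphere orthogonal to $W_j$. It is independent of $(\phi_j,s_j)$, and the law of this pair depends on $\cF_{j-1}$ only through $G_j$. Furthermore,
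$$W_j'x_j=G_j\phi_j\qquad\text{and}\qquad\|x_j\|^2=\phi_j'G_j\phi_j+s_j^2.$$
So the Gram matrix of $(x_j\ W_j)$, which contains $G_{j+1}$, is a function of $(G_j,\phi_j,s_j)$. Note also that $G_1$ is a function of the frozen values.

Let $\cT$ consist of the frozen values and of all the pairs $(\phi_j,s_j)$. In the successive conditional laws above, those of the pairs $(\phi_j,s_j)$ involve $\cT$ alone. Consequently, given $\cT$ and $v_1,\dots,v_{j-1}$, the vector $v_j$ is still uniform on the unit sphere orthogonal to $W_j$. Thus \eqref{NewPath} draws $X^*$ from the conditional law of $X$ given $\cT$, and $X^*$ has the law of $X$. Also, given $\cT$ and $(v_i,\gamma_i)_{i<j}$, the vector \eqref{Record} is standard Gaussian. Hence $\omega$ is standard Gaussian and independent of $\cT$ and of the $\gamma_j^*$, and so of $X^*$.

The statistic $S$ is a function of $\cT$. Indeed, the times at position $j$ of the blocks contribute a submatrix of the Gram matrix of $(x_i\ W_i)$ with $i=\min(j,\ell)$, and the times outside the blocks involve frozen values only.

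Finally, $(I-P_j)\zeta_j$ is a positive multiple of $v_j$, so that
$$\omega_j-\zeta_j=P_j(\gamma_j-\zeta_j)+\big(\|(I-P_j)\gamma_j\|-\|(I-P_j)\zeta_j\|\big)v_j.$$
Let $a_j$ be the projection of $\gamma_j-\zeta_j$ on $\cD$, and let $d_j$ be the rest. Given $\cF_{j-1}$, the vectors $\gamma_j$ and $\zeta_j$ are independent and standard Gaussian. Since a chi variable has variance at most $1$, we obtain \eqref{StepErr}.
\end{proof}

When $\theta$ is stable, we extend $(\xi_t)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and we set $Y_t=\sum_{i\geq0}\psi_i\xi_{t-i}$. The spectral density of $Y$ is bounded above and below. The sequence $X-\sigma Y$ solves the recursion without noise, so it belongs to a deterministic linear space of dimension at most $p+1$. We shall often use the following fact. If $y$ is a centered random vector with covariance at most $CI$, and $P$ is a deterministic orthogonal projection, then
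\begin{equation}\label{Proj}
\dE\|Py\|^2\leq C\operatorname{rank}(P).
\end{equation}

\begin{lem}\label{LemLS}
If $\theta$ is stable, then $\tn-\theta=O_P(n^{-1/2})$, with the uniformity stated in Theorem \ref{ThmClose}.
\end{lem}

\begin{proof}
Let $\mathsf Y$ be the $n\times p$ matrix of the lags of $Y$. The regressors and the lags of $X-\sigma Y$ lie in a deterministic subspace of $\dR^n$ of bounded dimension. Let $Q$ project on its orthogonal complement. By \eqref{Proj},
$$\mathsf Y'Q\mathsf Y=\mathsf Y'\mathsf Y+O_P(1)\qquad\text{and}\qquad\mathsf Y'Q\xi=\mathsf Y'\xi+O_P(1)=O_P(\sqrt n).$$
In particular, $\mathsf Y'Q\mathsf Y\geq cnI$ with probability tending to one. If $P$ projects on the column space of the full design, we then have
$$\|P\xi\|^2\leq\|(I-Q)\xi\|^2+\xi'Q\mathsf Y(\mathsf Y'Q\mathsf Y)^{-1}\mathsf Y'Q\xi=O_P(1).$$
The error in the fitted values is $\sigma P\xi$. Applying $Q$ to it gives $Q\mathsf Y(\tn-\theta)=QP\xi$, and the result follows.
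\end{proof}

\subsection{Proof of Theorem \ref{ThmExact}}
By Lemma \ref{LemStep} and induction, $X^{(s)}$ has the law of $X$, the records are standard Gaussian, and $X^{(s)},\omega^{(1)},\dots,\omega^{(s)}$ are independent. Since $S$ is a function of $X^{(K)}$, the records are independent of $S$. Condition on $S$, which fixes the isometries $\wh\bU_s$. If $E^{(s)}$ is standard Gaussian and independent of $\omega^{(1)},\dots,\omega^{(s)}$, then \eqref{Back} shows that $E^{(s-1)}$ is centered Gaussian with covariance $(I-\wh\Pi_s)+\wh\Pi_s=I$, and independent of $\omega^{(1)},\dots,\omega^{(s-1)}$. Descending from $s=K$, we find that the law of $E$ given $S$ is $\cN(0,I_n)$. \qed

\subsection{Proof of Theorem \ref{ThmClose}}
Let $\xi^{(s)}$ be the standardized noise of the path $X^{(s)}$, computed with the true parameters. It is standard Gaussian, and $\xi^{(0)}=\xi$. Let $\zeta^{(s)}$ be the matrix $\zeta$ of $X^{(s-1)}$ on grid $s$. The paths $X^{(s-1)}$ and $X^{(s)}$ differ at free times only, so $\xi^{(s-1)}-\xi^{(s)}$ lies in the range of $\Pi_s$. Hence
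$$\xi^{(s-1)}=(I-\Pi_s)\xi^{(s)}+\bU_s\zeta^{(s)}.$$
Subtracting this from \eqref{Back}, we see that $D^{(s)}=E^{(s)}-\xi^{(s)}$ satisfies
\begin{equation}\label{Rec}
D^{(s-1)}=(I-\wh\Pi_s)D^{(s)}+\bU_s(\omega^{(s)}-\zeta^{(s)})+R_s
\end{equation}
with
$$R_s=(\Pi_s-\wh\Pi_s)\xi^{(s)}+(\wh\bU_s-\bU_s)\omega^{(s)}.$$
By Lemma \ref{LemLS}, it suffices to work on the event $\Omega_n=\{\sqrt n\|\tn-\theta\|\leq B\}$, for a fixed $B$ and large $n$.

We first bound $D^{(1)}$. For $s\geq2$, let $f_s$ be the sum of the last two terms of \eqref{Rec}. These grids have $\ell=1$ and $\kappa\leq k(2p+1)$. Hence \eqref{StepErr} and Lemma \ref{LemU} give
$$\dE\big[\|f_s\|\,\mathbf 1_{\Omega_n}\big]\leq C(1+B).$$
Let $\Pi$ and $\wh\Pi$ project on the ranges of $A_n(\theta)$ and $A_n(\tn)$. The range of $\wh\Pi$ contains that of each $\wh\Pi_s$, so $\wh\Pi$ commutes with $\wh\Pi_s$. We apply $\wh\Pi$ to \eqref{Rec} and iterate. Lemma \ref{LemContr}, used at $\tn$ for each group of $p+1$ consecutive grids, yields on $\Omega_n$
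$$\|\wh\Pi D^{(1)}\|\leq C\lambda^K\|D^{(K)}\|+C\sum_{s=2}^K\lambda^s\|f_s\|.$$
This is $O_P(1)$, because $\|D^{(K)}\|=O_P(\sqrt n)$ and $K/\log n\to\infty$. The backward pass does not change the component orthogonal to the range of $\wh\Pi$. Therefore
$$\|(I-\wh\Pi)D^{(1)}\|\leq\|(I-\wh\Pi)E^{(K)}\|+\|(I-\Pi)\xi^{(1)}\|+\|\wh\Pi-\Pi\|_{\rm op}\|\xi^{(1)}\|.$$
The first two terms are chi variables with $p$ degrees of freedom. The third is $O_P(1)$ by Lemma \ref{LemU} with $b=n$. We have shown that
\begin{equation}\label{D1}
\|D^{(1)}\|=O_P(1).
\end{equation}

Now take $s=1$. Since $b\leq N$ for large $n$, a standard Gaussian $N\times b$ matrix has operator norm $O_P(\sqrt N)$. Each term of $R_1$ is the product of such a matrix, or of a submatrix, by a matrix of Frobenius norm $O_P(n^{-1/2})$, by Lemma \ref{LemU}. Thus
\begin{equation}\label{R1}
\|R_1\|=O_P(b^{-1/2}).
\end{equation}
Finally, $\dE\|\omega^{(1)}-\zeta^{(1)}\|^2\leq Cb(1+\kappa)$ by \eqref{StepErr}. Inserting these three bounds in \eqref{Rec} proves \eqref{Close}. \qed

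\subsection{Proof of Theorem \ref{ThmDiag}}
Let $D=E-\xi$, so that $\|D\|=O_P(b)$. Both $E$ and $\xi$ are standard Gaussian, hence their largest coordinates are $O_P(\sqrt{\log n})$. The convolutions in $F_n$ are bounded for the Euclidean norm and for the maximum norm. On the segment from $\xi$ to $E$, the Hessian of $F_n$ thus has operator norm $O_P((\log n)^C)$. Since $b^2=O(n^{2/5})$,
$$F_n(E)-F_n(\xi)=\nabla F_n(\xi)'D+o_P(\sqrt n).$$
Let $\bar z_t\in\dR^d$ have coordinates $\sum_{i\geq0}a^l_i\xi_{t-i}$, and define the stationary sequence
$$g_t=\sum_{l=1}^d\sum_{i\geq0}a_i^l\,\partial_lf(\bar z_{t+i}).$$
The $L^2$ distance between $g_t$ and $\partial_tF_n(\xi)$ is at most $C(\lambda^t+\lambda^{n-t})$. With $g=(g_1,\dots,g_n)'$, we thus have $\|\nabla F_n(\xi)-g\|=O_P(1)$, and it remains to prove that $g'D=o_P(\sqrt n)$.

By Gaussian integration by parts, the covariances of $F_n(\xi)$ with the sums \eqref{Scores}, divided by $n$, converge to $\dE g_0$, $\dE[g_0\xi_0]$ and $\dE[g_0Y_{-i}]$. The orthogonality assumption therefore gives
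\begin{equation}\label{Orth}
\dE g_t=0\qquad\text{and}\qquad\dE[g_tY_{t-i}]=0\quad(0\leq i\leq p).
\end{equation}
In $L^4$, the variables $g_t$ and $Y_t$ are within $C\lambda^u$ of functions of $\xi_{t-u},\dots,\xi_{t+u}$. Hence their covariances decay geometrically, and $g$ has covariance at most $CI$. For the same reason, on the first grid and for all $1-p\leq j,j'\leq b$,
\begin{equation}\label{Var}
\operatorname{Var}\Big(\sum_{i=1}^Ng_{t_i+j}Y_{t_i+j'}\Big)+\operatorname{Var}\Big(\sum_{i=1}^NY_{t_i+j}Y_{t_i+j'}\Big)\leq CN.
\end{equation}

We use \eqref{Rec} with $s=1$. The projection $I-\Pi_1$ has rank at most $pN+b$. By \eqref{Proj} and Lemma \ref{LemU}, $\|(I-\wh\Pi_1)g\|=O_P(\sqrt N)$. Together with \eqref{D1} and \eqref{R1}, this gives
\begin{equation}\label{gD}
g'D=\sum_{j=1}^\ell(Gu_j)'(a_j+d_j)+O_P\big(\sqrt{n/b}\big)
\end{equation}
where $G$ is the $N\times b$ matrix with entries $g_{t_i+j}$. For a deterministic $u$, the vector $Gu$ is centered with covariance at most $C\|u\|^2I$. Since $a_j\in\cD$, we deduce from \eqref{Proj}, \eqref{StepErr} and Lemma \ref{LemU} that
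\begin{equation}\label{Easy}
\dE|(Gu_j)'a_j|\leq Cb\qquad\text{and}\qquad\dE|(G(u_j-e_j))'d_j|\leq C\sqrt N\lambda^{\ell-j}.
\end{equation}

We are left with $(Ge_j)'d_j$. Let $\mathsf Y_j$ be made of the columns of $Y$ at the positions $j-p,\dots,j$ and at the positions of the anchors, without repetition. The vector $d_j$ lies in the sum of the column space of $\mathsf Y_j$ and of a deterministic space of dimension at most $Cb$. Let $Q_j$ project on the orthogonal complement of the latter. The spectrum of $N^{-1}\dE[\mathsf Y_j'\mathsf Y_j]$ is bounded above and below. By \eqref{Var}, \eqref{Proj} and a union bound, the event
$$\Omega_n'=\big\{\mathsf Y_j'Q_j\mathsf Y_j\geq cNI\ \text{ and }\ \|\mathsf Y_j\|^2\leq CN\ \text{ for all }j\leq\ell\big\}$$
has probability at least $1-Cb^2/N$, which tends to $1$. On this event, projecting $Ge_j$ on the above sum of spaces gives
$$|(Ge_j)'d_j|\leq C\|d_j\|\Big(\|(I-Q_j)Ge_j\|+N^{-1/2}\|\mathsf Y_j'Ge_j\|\Big).$$
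By \eqref{Orth}, only the anchors contribute to the mean of $\mathsf Y_j'Ge_j$, which is therefore $O(N(\lambda^j+\lambda^{\ell-j}))$. Using \eqref{Var}, \eqref{Proj} and \eqref{StepErr}, we obtain
$$\dE\big[|(Ge_j)'d_j|\,\mathbf 1_{\Omega_n'}\big]\leq C\sqrt b+C\sqrt N(\lambda^j+\lambda^{\ell-j}).$$
Summing this bound and \eqref{Easy} over $j$ in \eqref{gD}, we conclude that
$$g'D=O_P\big(b^2+\sqrt{n/b}\big)=o_P(\sqrt n).$$
\qed

\section{PROOFS OF THE RESULTS ON THE TEST}

We shall use the bounds of Wallace \cite{Wallace}. For $t\geq0$ and $d\geq1$, they state that $u\sqrt{1-1/(2d)}\leq\tau_d(t)\leq u$, where $u^2=d\log(1+t^2/d)$. Since $\tau_d$ is odd, they imply that, for all real $t$,
\begin{equation}\label{Wallace}
|\tau_d(t)-t|\leq\frac{|t|+|t|^3}{d}.
\end{equation}

\subsection{Proof of Theorem \ref{ThmZ}}
Under $\cH_0$, we have $\deg\cC\leq p$. Fix $j\geq p+2$ and condition on $\cF_{j-1}$. Since $\nu>m$, any set of at most $m$ free columns is almost surely linearly independent modulo $W$. By Lemma \ref{LemBlock}, the residual of $x_j$ on $W,x_{j-1},\dots,x_{j-p}$ is a centered isotropic Gaussian vector in a space of dimension $\nu-p$. Choose an orthonormal basis of this space that begins with the Gram-Schmidt vectors of $x_{j-h}$, for $h=p+1,\dots,\min(m,j-1)$. The coordinates $y_{p+1},\dots,y_\nu$ of the residual are i.i.d.\ centered normal variables, and
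$$T_{j,h}=y_h\Big(\frac1{\nu-h}\sum_{i=h+1}^\nu y_i^2\Big)^{-1/2}.$$
This is a Student variable with $\nu-h$ degrees of freedom. It is independent of the direction of $(y_{h+1},\dots,y_\nu)$, which determines the $T_{j,h'}$ for $h'>h$. So, given $\cF_{j-1}$, the variables $\tau_{\nu-h}(T_{j,h})$ are independent and standard normal. As they are $\cF_j$-measurable, they are independent over all pairs $(j,h)$, and the result follows from \eqref{DefZ}. \qed

\subsection{Proof of Theorem \ref{ThmEquiv}}
We may take $\sigma=1$. All statistics below are well defined with probability tending to one. Let $Y$ be as in Appendix B, and let
$$\eta_t=Y_t-\theta_1Y_{t+1}-\dots-\theta_pY_{t+p}.$$
The covariances of $Y$ are invariant under time reversal, so $\eta_t$ has variance $1$ and is uncorrelated with $Y_s$ for $s>t$. We shall prove that, for $p<h\leq m$,
\begin{equation}\label{Lin}
Z_h=\Sigma_h+o_P(1)\qquad\text{where}\qquad\Sigma_h=\frac1{\sqrt n}\sum_{t=1}^n\xi_t\,\eta_{t-h}.
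\end{equation}

The span of the regressors is invariant under the shift, so that $\kappa\leq k$. The filter $\cA$ is invertible on this span, because $\cA$ has no zero on the unit circle. Hence $X-Y$ is the sum of an element of the span and of a sequence whose $t$-th term is $O(\lambda^t)$ in $L^2$.

Fix $h$. For $h<j\leq\ell$, consider the columns $x_{j-h},\dots,x_j$ and the anchors. Let $\wh\Gamma_j$ be their Gram matrix divided by $N$, after projection on the orthogonal complement of $\cD$. Let $\bar\Gamma_j$ be the same matrix computed from $Y$ without projection, and let $\Gamma_j=\dE\bar\Gamma_j$. The spectrum of $\Gamma_j$ lies in $[c,C]$. The decomposition of $X-Y$, the bound \eqref{Proj} and the summability of the covariances and fourth cumulants of $Y$ give
\begin{equation}\label{Gram}
\dE\|\wh\Gamma_j-\bar\Gamma_j\|\leq C/N\qquad\text{and}\qquad\dE\|\bar\Gamma_j-\Gamma_j\|^2\leq C/N.
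\end{equation}
As $b/N\to0$, the maxima over $j$ of these two differences tend to $0$ in probability. We work on the event where they are smaller than a small constant.

Let $\Upsilon(\Gamma)$ be the partial correlation between the coordinates $j$ and $j-h$, given all the others, for a covariance matrix $\Gamma$. It is a smooth function on positive definite matrices. With $r_j=\Upsilon(\wh\Gamma_j)$, we have
$$T_{j,h}=r_j\sqrt{\frac{\nu-h}{1-r_j^2}}.$$
The key point is that $\Upsilon(\Gamma_j)=0$ exactly. This depends on the covariances only, so it can be checked for Gaussian noise. In that case, the $h-1\geq p$ intermediate values make the pair formed by $Y_{j-h}$ and the left anchors independent of the pair formed by $Y_j$ and the right anchors.

Let $\epsilon_j=\lambda^j+\lambda^{\ell-j}$. Setting to zero the covariances between the anchors and the other coordinates changes $\Gamma_j$ by $O(\epsilon_j)$ and keeps its spectrum in $[c,C]$. For this block diagonal matrix, the two residuals that define $\Upsilon$ are $\xi_j$ and $\eta_{j-h}$. They are uncorrelated with unit variances, so the differential of $\Upsilon$ at this matrix sends $\bar\Gamma_j-\Gamma_j$ to their sample cross moment. The Taylor formula yields
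$$\Big|r_j-\frac1N\sum_{i=1}^N\xi_{t_i+j}\,\eta_{t_i+j-h}\Big|\leq C\Big(\|\wh\Gamma_j-\bar\Gamma_j\|+\|\bar\Gamma_j-\Gamma_j\|^2+\epsilon_j\|\bar\Gamma_j-\Gamma_j\|\Big).$$
Moreover, $|r_j|\leq C\|\wh\Gamma_j-\Gamma_j\|\leq1/2$ and $N-\nu$ is bounded, so \eqref{Wallace} gives
$$\big|\tau_{\nu-h}(T_{j,h})-\sqrt N\,r_j\big|\leq C\big(N^{-1/2}+\sqrt N\,r_j^2\big).$$
Summing over $j$ and using \eqref{Gram}, we obtain
$$Z_h=\frac1{\sqrt{N(\ell-h)}}\sum_{j=h+1}^\ell\sum_{i=1}^N\xi_{t_i+j}\,\eta_{t_i+j-h}+O_P\Big(\sqrt{b/N}+b^{-1/2}\Big).$$
The variables $\xi_t\eta_{t-h}$ are martingale differences with variance $1$, and the double sum omits $o(n)$ of them. This proves \eqref{Lin}.

It remains to recognize the classical statistics. Let $y_t\in\dR^q$ be the residual of $(\xi_{t-1},\dots,\xi_{t-q})'$ in its $L^2$ projection on $Y_{t-1},\dots,Y_{t-p}$. The usual expansions \cite{Durbin70}, \cite{Breusch}, \cite{Godfrey}, which by \eqref{Proj} are not affected by our regressors, read
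$$BG_n=\Delta_n'\operatorname{Var}(y_0)^{-1}\Delta_n+o_P(1)\qquad\text{with}\qquad\Delta_n=\frac1{\sqrt n}\sum_{t=1}^n\xi_ty_t,$$
and $\sqrt n\,\wh\rho_n=\Delta_n+o_P(1)$ when $q=1$. The variables $\eta_{t-p-1},\dots,\eta_{t-m}$ form an orthonormal basis of the orthogonal complement of $Y_{t-1},\dots,Y_{t-p}$ in the span of $Y_{t-1},\dots,Y_{t-m}$. In this basis, $y_t$ is given by a triangular matrix with diagonal $-\theta_p\neq0$. Hence $BG_n=\sum_h\Sigma_h^2+o_P(1)$. For $q=1$, we get $\Delta_n=-\theta_p\Sigma_{p+1}$, while $1-n\wh{\mathbb V}_n$ tends in probability to $\operatorname{Var}(y_0)=\theta_p^2$, as in \cite[Appendix D]{Proia13}. Both claims now follow from \eqref{Lin}. \qed

\subsection{Proof of Theorem \ref{ThmPower}}
Here $m=p+1$ and $c_m=\theta_p\rho$. We condition on the frozen values. Express the projections of the free columns on the orthogonal complement of $W$ in an orthonormal basis. By \eqref{Panel}, this gives a $\nu\times\ell$ matrix whose rows are independent copies of a centered Gaussian vector $y$ with precision matrix $\sigma^{-2}A_b'A_b$. For $i\geq0$, let
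$$\pi_i=\min\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}|\cC(e^{\mathrm ix})P(e^{\mathrm ix})|^2\,dx\ :\ P(0)=1,\ \deg P\leq i\Big\}.$$
By \eqref{QL}, $L_{j,j}^2=\pi_{\ell-j}$, the $j$-th coordinate of $u_j$ is $1/L_{j,j}$, and $L_{j,j-m}=c_m/L_{j,j}$ for $j>m$. So the regression of $y_j$ on its $m$ predecessors has residual variance $\sigma^2/\pi_{\ell-j}$ and last coefficient $-c_m/\pi_{\ell-j}$. The symmetric Toeplitz matrix $A_b'A_b$ is invariant under reversal of the indices. Hence the regression of $y_{j-m}$ on its $m$ successors has residual variance $\sigma^2/\pi_{j-m-1}$. These three quantities determine the conditional precision matrix of $(y_{j-m},y_j)$ given the intermediate coordinates, and the partial correlation is
\begin{equation}\label{Alpha}
\alpha_j=-\frac{\theta_p\rho}{\sqrt{\pi_{\ell-j}\,\pi_{j-m-1}}}.
\end{equation}

Conditionally on $\cF_{j-1}$, the statistic $T_{j,m}$ is a noncentral Student variable. More precisely,
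\begin{equation}\label{Noncentral}
T_{j,m}=T_j^0+\frac{\alpha_j}{\sqrt{1-\alpha_j^2}}\,\frac{\chi_j}{\varsigma_j}.
\end{equation}
Here $T_j^0$ is the Student statistic computed with $\zeta_j$ in place of $x_j$, and $\varsigma_j^2$ is the corresponding variance estimate, which has the law of $\chi^2_{\nu-m}/(\nu-m)$. The variable $\chi_j$ is the standardized norm of the residual of $x_{j-m}$ on $W$ and on the $p$ intermediate columns. It has the chi law with $\nu-p$ degrees of freedom. As in the proof of Theorem \ref{ThmZ}, the $T_j^0$ are independent Student variables, so the statistic $Z^0$ built from them is standard normal. By \eqref{Alpha} and \eqref{Noncentral}, $Z-Z^0$ almost surely has the sign of $-\theta_p\rho$. This proves the first claim.

On the unit circle, $|\cC|=M|\cC_0|$, where $\cC_0$ is obtained by replacing each $\lambda_i$ of modulus greater than $1$ by $1/\bar\lambda_i$. The real polynomials $\cC_0$ of degree at most $m$, with $\cC_0(0)=1$ and no zero in the open disc, form a compact set. On this set, $\pi_i/M^2$ is continuous, and it decreases to $1$ by the theorem of Szeg\H{o} \cite{GS}. By the theorem of Dini, the convergence is uniform. Writing $\delta_n=\sqrt n\,\theta_p\rho/M^2$, we therefore have
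$$\sqrt n\,\alpha_j=-\delta_n\mu_j,\qquad c\leq\mu_j\leq1,\qquad\frac1{\ell-m}\sum_{j=m+1}^\ell\mu_j\longrightarrow1$$
uniformly in the parameters. Also, $N-\nu\leq2m+k(b+m)=o(N)$.

It suffices to prove \eqref{Power} along any sequence of parameters and designs for which $\delta_n$ has a limit $\delta\in[-\infty,\infty]$. Suppose that $\delta$ is finite. Then $T_{j,m}$ and $T_j^0$ have bounded third moments, and \eqref{Wallace} gives
$$Z-Z^0=\frac1{\sqrt{\ell-m}}\sum_{j=m+1}^\ell\frac{\alpha_j}{\sqrt{1-\alpha_j^2}}\,\frac{\chi_j}{\varsigma_j}+O_P\big(\sqrt b/N\big).$$
The ratios $\chi_j/(\varsigma_j\sqrt N)$ tend to $1$ in $L^1$, uniformly in $j$, and $N(\ell-m)/n\to1$. Hence $Z=Z^0-\delta+o_P(1)$, as required.

Suppose that $\delta=+\infty$, and fix $B>0$. For large $n$, all the coefficients $\alpha_j(1-\alpha_j^2)^{-1/2}$ are below $-B/\sqrt n$. Replacing them by this value in \eqref{Noncentral} increases $Z$, so the previous computation gives $Z\leq Z^0-B+o_P(1)$. As $B$ is arbitrary, $\dP(Z\leq z)\to1$. The case $\delta=-\infty$ is symmetric. \qed

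\end{document}
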